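# Adaptive Stepsizes versus Importance Sampling: Exact Limits for Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Storkey proposed handling unnormalized data by sampling uniformly and adapting the stepsizes to the sampled feature vector. We determine how far this idea can be taken by any algorithm that cannot store the data. For ridge regression with Gaussian feature directions and unequal norms, we find the optimal asymptotic error after every number of passes, and attain it with a primal-dual method with adaptive dual stepsizes. With as many samples as features, the ill-conditioned rate depends on the *harmonic* mean of the squared norms. With no more samples than features, importance sampling gains at most a factor $4/3$. In the worst case, however, a vanishing fraction of large feature vectors forces exactly the largest-norm rate of stochastic PDHG, including its constant. For general regularizers, uniform sampling can cost a factor $\tilde\Omega(n^{1/4})$ for every algorithm with near-linear memory.

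## 1 Introduction

Consider the separable saddle point problem
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ g(x)+\frac1n\sum_{i=1}^n\big(y_i\,a_i^Tx-\phi_i^*(y_i)\big),$$
where $g$ is $\lambda$-strongly convex and each $\phi_i^*$ is $\gamma$-strongly convex. Its primal form is regularized empirical risk minimization,
$$\min_x\Big\{J(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^Tx)+g(x)\Big\},$$
with minimizer $x^\star$. Ridge regression has $\phi_i(z)=(z-b_i)^2/(2\gamma)$ and $g=\frac\lambda2\|\cdot\|^2$.

We call the feature vectors $a_i$ *rows*. For a row of norm $R_i$, put
$$\kappa_i=\frac{R_i^2}{n\lambda\gamma},\qquad s_i=\sqrt{1+\kappa_i}.$$
Brackets $\langle\cdot\rangle$ around a single quantity denote its average over rows. A *pass* is $n$ draws. A method has *exponent* $\rho$ if its squared error after $P$ passes decays like $e^{-\rho P}$.

Under uniform sampling, the rate of the SPDC method of Zhang and Xiao [17] depends on the largest norm. Chambolle et al. [7, Section 6] sharpened this rate. With uniform and with optimized sampling, their stochastic PDHG method (SPDHG) comes arbitrarily close to the exponents
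$$\frac{2}{1+\max_i s_i}\qquad\text{and}\qquad\frac2{1+\langle s\rangle}.\tag{1}$$
Zhu and Storkey [18] introduced AdaSPDC, which samples uniformly and adapts its stepsizes to the row drawn. With one row per iteration, their Theorem 1 asserts the exponent
$$\Big\langle\frac1{1+\sqrt\kappa}\Big\rangle.\tag{2}$$
This replaces the largest norm by a harmonic mean, and it can greatly exceed both values in (1).

Existing lower bounds do not decide whether such a rate is possible. The finite-sum bounds [9, 16] use components of high rank, whereas one read reveals the whole row of a linear predictor. Arjevani and Shamir [2] treat linear predictors, but only for oblivious linear iterations and without sharp constants. Memory lower bounds concern a single pass [8], fresh samples [14], or a first-order oracle [10, 12]. They do not cover a fixed data set that is resampled and read in whole rows.

In this work we treat that setting and prove three results.

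- On isotropic data with unequal norms, we find the exact optimal error for all algorithms with subquadratic memory. When $n=d$, the exponent (2) can be beaten by an unbounded factor.
- In the worst case, both exponents in (1) are exactly optimal, already for ridge regression. Hence (2) cannot hold in general.
- For general regularizers, uniform sampling is polynomially worse than importance sampling.

Section 2 describes the model. Section 3 gives the optimal method and the main theorem, and Section 4 treats the worst case. Section 5 concludes. The two theorems are proved in the Appendix.

## 2 A Framework for Sampled Algorithms with Bounded Memory

Indices $i_1,\dots,i_T$, with $T=\lfloor Pn\rfloor$, are drawn independently from a fixed distribution. An *algorithm with memory $M$* holds a state of $M$ bits. At step $t$ it sees $(a_{i_t},b_{i_t})$ exactly and updates its state by an arbitrary measurable rule. Its output $\hat x$ is an arbitrary function of the final state.

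All these rules may depend on the problem parameters, on a random seed, and on the entire index sequence. Thus every stepsize rule is covered, as are momentum, sketching and caching. We measure
$$\operatorname{err}(\hat x)=\|\hat x-x^\star\|^2/\|x^\star\|^2 .$$

Our model of unnormalized data is the following *isotropic ridge model*. Let $a_i=R_iu_i$ with independent $u_i\sim\mathcal N(0,I/d)$, and let $b_i=R_i/\sqrt d$. By symmetry, the signs of the labels are immaterial.

The rows form finitely many classes. As $d\to\infty$, class $j$ contains $(\alpha_j+o(1))d$ rows. Each of them has $R_i^2/(n\lambda\gamma)=\kappa_j$ and is drawn with probability $(\pi_j+o(1))/n$. The numbers $\alpha_j,\kappa_j,\pi_j,P$ are fixed and positive. We write $\alpha=\sum_j\alpha_j=\lim n/d$. Uniform sampling means $\pi_j=1$ for all $j$.

## 3 An Optimal Adaptive Primal-Dual Method

Let $\mu\in(0,1)$ be the unique solution of
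$$\mu+\sum_j\alpha_j\xi_j=1,\qquad \xi_j=\frac{\mu\kappa_j}{1+\mu\kappa_j}.\tag{3}$$
Set $q_j=\alpha_j\xi_j^2$ and $q=\sum_jq_j$. Then $q<1-\mu$.

Split the draws into $r$ consecutive *rounds* of nearly equal length. Let $S_t$ be the set of rows drawn in round $t$, and put $p_j=1-e^{-\pi_jP/r}$.

> **Algorithm 1.** Start from $x^0=0$, $y^0=0$, and $h_j^0=0$ for each class. For $t=1,\dots,r$:
>
> 1. For $i\in S_t$, in parallel, use the stepsize $\sigma_i=n\lambda/(\mu R_i^2)$ to set
> $$y_i^t=\arg\min_y\Big[\phi_i^*(y)-y\,a_i^Tx^{t-1}+\frac{(y-y_i^{t-1})^2}{2\sigma_i}\Big].$$
> Leave the other coordinates unchanged.
> 2. Update the averages $h_j^t=(1-p_j)h_j^{t-1}+p_jx^{t-1}$.
> 3. Set $x^t=\sum_j\alpha_j\xi_jh_j^t-\frac{\mu}{n\lambda}\sum_ia_iy_i^t$, maintaining the last sum incrementally.

*Remark.* The method stores $O(n+d)$ numbers and takes $O(d)$ time per draw. Under uniform sampling there is a single average, and step 3 is a proximal step centred at it. Unlike in AdaSPDC, the dual stepsize scales as $R_i^{-2}$, and the primal stepsize does not depend on the draw. The averages act as the Onsager correction of approximate message passing [3]. Randomly ordered message passing was studied in [5].

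### 3.1 Convergence Analysis and Lower Bound

Let $N$ be geometric, with $\Pr(N=l)=(1-q)q^{l-1}$ for $l\ge1$. Independently, let $E_1,E_2,\dots$ be i.i.d., each exponential of rate $\pi_j$ with probability $q_j/q$. Define
$$\mathcal E(P)=\Pr(E_1+\dots+E_N>P).$$

**Theorem 1.** *Consider the isotropic ridge model as $d\to\infty$.*

*(a) For every algorithm with memory $o(d^2)$ and every $\eta>0$,*
$$\Pr\big(\operatorname{err}(\hat x)\ge\mathcal E(P)-\eta\big)\to1.$$

*(b) Algorithm 1 can be run with $O(d\log d)$ bits. Its error converges in probability to a number $\mathcal E_r(P)$, and $\mathcal E_r(P)\to\mathcal E(P)$ as $r\to\infty$.*

*Under uniform sampling, $\mathcal E(P)=e^{-(1-q)P}$.*

The proof expands $x^\star$ into nearly orthogonal terms, each a product of blocks of rows. Algorithm 1 computes exactly the terms whose blocks are drawn in the right order. No algorithm with small memory can correlate with a typical remaining term.

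Optimality of message passing among batch first-order methods is due to [6]. Here the updates are arbitrary. Our argument adapts pointer chasing [13] and the idea of dividing a reading schedule among players [1].

### 3.2 Comparison with AdaSPDC and Importance Sampling

**Corollary 1.** *In the isotropic ridge model:*

*(i) If $\alpha=1$ and all $\kappa_j$ are multiplied by a common factor tending to infinity, the optimal exponent under uniform sampling satisfies*
$$1-q\sim2\,\langle\kappa^{-1}\rangle^{1/2}.$$

*(ii) The best exponent over all sampling rates $(\pi_j)$ is*
$$\frac{1-q}{1-\alpha\big(\langle\xi^2\rangle-\langle\xi\rangle^2\big)},\qquad\text{attained by }\ \pi_j\propto1+\frac{1-\mu}{1-q}\,\xi_j.$$
*For $\alpha\le1$ this is at most $4/3$ times the uniform exponent, and $4/3$ is sharp.*

*Proof.* (i) Equation (3) reads $\mu=\langle(1+\mu\kappa)^{-1}\rangle$. It gives $\mu(1+\mu\max_j\kappa_j)\ge1$, so every $\mu\kappa_j\to\infty$ and $\mu^2\sim\langle\kappa^{-1}\rangle$. Finally, $1-q=2\mu-\langle(1-\xi)^2\rangle\sim2\mu$.

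(ii) The moment generating function of $E_1+\dots+E_N$ is proportional to $G/(1-G)$, where $G(\rho)=\sum_jq_j\pi_j/(\pi_j-\rho)$. It is rational with real simple poles. The exponent is therefore the root of $G(\rho)=1$ below $\min_j\pi_j$. By Cauchy–Schwarz and $\langle\pi\rangle=1$,
$$\frac{1-q}{\rho}=\sum_j\frac{\alpha_j\xi_j^2}{\pi_j-\rho}\ge\frac{(1-\mu)^2}{\alpha(1-\rho)}.$$
The stated rates give equality, and rearranging gives the formula. The variance of $\xi\in[0,1]$ is at most $1/4$. It approaches $1/4$ for two equal classes with $\kappa_1\to0$ and $\kappa_2\to\infty$. ∎

In the regime of (i), the exponent (2) is asymptotic to $\langle\kappa^{-1/2}\rangle$. The optimum is at least twice this, and the ratio is unbounded over norm profiles.

In the same regime, the identity in the last display shows that sampling proportionally to the norms *divides* the optimal exponent by $\langle R\rangle\langle R^{-1}\rangle$. On such data, the preference of [18] for adaptive stepsizes over norm-based sampling is justified.

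## 4 Worst-Case Results

### 4.1 Ridge Regression

**Corollary 2.** *Fix $\kappa,\pi,P,\eta>0$ and let $k\to\infty$, with $k\le n$. Suppose $k$ designated rows are each drawn with probability $\pi/n$. For every algorithm with memory $o(k^2)$, there are ridge instances on which, with probability tending to one,*
$$\operatorname{err}(\hat x)\ge\exp\Big(-\frac{2\pi P}{1+\sqrt{1+\kappa}}\Big)-\eta .$$
*In these instances the designated rows have $\kappa_i\le\kappa$, and the other rows have any prescribed norms.*

*Proof.* Let the designated rows form one isotropic class in dimension $d$, with $k/d\to1+1/\kappa$. Put the other rows on one extra coordinate, with zero labels. They carry no information and do not affect $x^\star$. The proof of Theorem 1(a) uses the sampling only through the frequencies (4) below, so it applies unchanged.

With $s=\sqrt{1+\kappa}$, equation (3) gives
$$\mu=\frac1{s+1},\qquad\xi=\frac{s-1}{s},\qquad q=\frac{s-1}{s+1}.$$
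Hence $\mathcal E(P)=e^{-2\pi P/(1+s)}$. Since $\max_i\|u_i\|\to1$, decreasing $\kappa$ slightly enforces the norm bound. Averaging over the data yields fixed instances. ∎

Taking $\pi=1$ matches the first exponent in (1). For classes of positive density, $\min_j\pi_j/(1+s_j)\le1/(1+\langle s\rangle)$, which matches the second. On these instances $\frac\gamma n\|y^\star\|^2\le2J(0)=O(\lambda\|x^\star\|^2)$. The initial dual distance in the bounds of [7, 18] therefore contributes only a constant factor.

For example, let a tenth of the rows have $\kappa_i\approx99$ and the rest $\kappa_i=1$. Then (2) exceeds $0.45$, while no algorithm with uniform sampling and $o(n^2)$ bits can guarantee more than $2/11$. This includes AdaSPDC run with $o(n)$ bits per number. The proof in [18] treats the primal stepsize as independent of the draw, and as unchanged between iterations.

For memory $\tilde O(n)$, just $n^{1/2+\varepsilon}$ large rows suffice to force the largest-norm rate.

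### 4.2 General Regularizers

Theorem 1 keeps $\kappa$ and $P$ fixed. The next result lets both grow polynomially. The algorithm now knows $g$ only through its proximal map, which it may call at most $Q$ times.

**Theorem 2.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Suppose $\kappa\ge\kappa_0$, $2\le k\le n$, $1\le P\le ck/\ln\kappa$, $Q\ge1$, and*
$$M+k\ln(Qk)\le\frac{c\,k^2}{\kappa\ln^2k}.$$
*For every algorithm with uniform sampling and memory $M$, there is an instance with squared loss on which*
$$\Pr\Big(\operatorname{err}(\hat x)\ge\tfrac12e^{-CP\ln\kappa/\sqrt\kappa}\Big)\ge\tfrac13 .$$
*The instance has at most $k$ nonzero rows, all with $\kappa_i\le\kappa$.*

Take $M=\tilde O(n)$, $Q=\operatorname{poly}(n)$, $k=\lceil n^{3/4}\rceil$ and $\kappa=\sqrt n/\operatorname{polylog}n$. Then $\langle s\rangle=O(1)$, so importance sampling achieves a constant exponent. Uniform sampling needs $\tilde\Omega(n^{1/4})$ passes even for constant accuracy.

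## 5 Conclusion & Future Work

On isotropic data with $n\le d$, adaptive stepsizes replace importance sampling up to a factor $4/3$. In the worst case they cannot improve the exponent of SPDHG at all.

Three limitations remain. Theorem 1 is asymptotic, and Algorithm 1 is analysed only for its data model. Theorem 2 loses a factor $\ln\kappa$ and uses a black-box regularizer. Neither theorem covers sampling that depends on the iterates.

## Appendix: Proofs

### A. Theorem 1

We set up notation and prove three lemmas before the theorem. Limits are in probability as $d\to\infty$, with $r$ fixed. A *Gaussian matrix* has independent $\mathcal N(0,1/d)$ entries. Those below have bounded operator norm with probability tending to one.

With $c_i=d^{-1/2}$, the objective is
$$F(x)=J(x)/\lambda=\tfrac12\|x\|^2+\tfrac12\sum_i\kappa_i(u_i^Tx-c_i)^2 .$$

The *type* $\nu$ of a row consists of its class $j$, the set $V(\nu)$ of rounds in which it is drawn, and its position within its class modulo $r$. Changing one draw changes the types of at most two rows. By bounded differences,
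$$\frac{\#\{\text{rows of type }\nu\}}d\to\alpha_\nu:=\frac{\alpha_j}{r}\,p_j^{|V(\nu)|}(1-p_j)^{r-|V(\nu)|}.\tag{4}$$
We condition on index sequences satisfying (4). Let $U_\nu$ and $c_\nu$ collect the $u_i^T$ and $c_i$ of type $\nu$, and put $\xi_\nu=\xi_j$.

A *word* is a nonempty finite sequence of types. Define vectors indexed by words through $f_\nu=c_\nu$, $e_\nu=U_\nu^Tc_\nu$, and
$$f_{w\nu}=U_\nu e_w-\mathbf 1[w\text{ ends in }\nu]\,f_w,\qquad e_{w\nu}=U_\nu^Tf_{w\nu}-\alpha_\nu e_w.\tag{5}$$
For the empty sequence we set $e_\emptyset=0$. Let $\alpha_w$ and $\xi_w$ be products over the letters of $w$, and let $\beta_w=(-1)^{|w|-1}\xi_w$. Note that $\sum_{|w|=l}\beta_w^2\alpha_w=q^l$.

**Lemma 1.** *We have $\langle e_w,e_{w'}\rangle\to\alpha_w\mathbf 1[w=w']$. The same holds for $f_w,f_{w'}$ when the words have the same last letter.*

*Proof.* We use Bolthausen's Gaussian conditioning technique (see [3]) and induct over the products in (5), in order of word length. One-letter words are immediate.

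Let $\Pi$ and $\Pi'$ project onto the spans of the vectors already multiplied by $U_\nu$ and by $U_\nu^T$. Given all earlier products,
$$U_\nu=U_\nu\Pi+\Pi'U_\nu(I-\Pi)+(I-\Pi')\Gamma(I-\Pi),$$
where $\Gamma$ is a fresh Gaussian matrix.

Consider the product $U_\nu e_w$. By induction, $\Pi e_w\to0$. For each earlier $f_{w'\nu}$,
$$\langle f_{w'\nu},U_\nu e_w\rangle=\langle e_{w'\nu}+\alpha_\nu e_{w'},e_w\rangle\to\alpha_w\mathbf 1[w=w'\nu].$$
So $\Pi'U_\nu e_w=\mathbf 1[w\text{ ends in }\nu]f_w+o(1)$, and $f_{w\nu}=\Gamma e_w+o(1)$.

Next consider $U_\nu^Tf_{w\nu}$, with the projections updated. We have $\Pi'f_{w\nu}\to0$. For each $e_{w'}$ already multiplied by $U_\nu$, (5) gives $\langle U_\nu e_{w'},f_{w\nu}\rangle\to\alpha_w\alpha_\nu\mathbf 1[w'=w]$. So $\Pi U_\nu^Tf_{w\nu}=\alpha_\nu e_w+o(1)$, and $e_{w\nu}=\Gamma'^Tf_{w\nu}+o(1)$ with $\Gamma'$ fresh.

Both new vectors thus have squared norm tending to $\alpha_w\alpha_\nu$, and are asymptotically orthogonal to the earlier ones. ∎

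For a finite set $\mathcal W$ of words, define
$$x(\mathcal W)=\sum_{w\in\mathcal W}\beta_we_w,\qquad z_\nu(\mathcal W)=\sum_{w\in\mathcal W\text{ ending in }\nu}\beta_wf_w,$$
and let $\mathcal W\nu=\{\nu\}\cup\{w\nu:w\in\mathcal W\}$. Then (5) gives the exact identities
$$\begin{aligned}z_\nu(\mathcal W\nu)&=\xi_\nu\big(z_\nu(\mathcal W)+c_\nu-U_\nu x(\mathcal W)\big),\\ x(\mathcal W\nu)&=U_\nu^Tz_\nu(\mathcal W\nu)+\alpha_\nu\xi_\nu\,x(\mathcal W).\end{aligned}\tag{6}$$

**Lemma 2.** *We have $\|x^\star\|^2\to q/(1-q)$ and $\langle x^\star,e_w\rangle\to\beta_w\alpha_w$.*

*Proof.* Let $X_D$ and $Z_D$ be $x(\mathcal W)$ and $(z_\nu(\mathcal W))_\nu$ for the set of words of length at most $D$. Let $U$ stack all the $u_i^T$. By (6) and (3),
$$Z_D=\operatorname{diag}(\xi)(Z_{D-1}+c-UX_{D-1}),\qquad X_D=U^TZ_D+(1-\mu)X_{D-1}.$$
Using $\xi/(1-\xi)=\mu\kappa$, we obtain
$$-\nabla F(X_{D-1})=\mu^{-1}(X_D-X_{D-1})+U^T\operatorname{diag}(\kappa)(Z_D-Z_{D-1}).$$
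By Lemma 1, both differences have squared norm tending to $q^D$. Strong convexity gives $\|x^\star-X_{D-1}\|\le Cq^{D/2}+o(1)$, with $C$ independent of $D$. Apply Lemma 1 and let $D\to\infty$. ∎

Call $w=\nu_1\cdots\nu_l$ *reachable by round $t$* if there are rounds $t_1<\dots<t_l\le t$ with $t_a\in V(\nu_a)$. Let $\mathcal R_t$ be the set of such words. Call $w$ *separated* if its letters are distinct and the sets $V(\nu_a)$ are pairwise disjoint.

**Lemma 3.** *Let $w\notin\mathcal R_r$ be separated. If an algorithm with memory $o(d^2)$ has output of bounded norm, then $\langle\hat x,e_w\rangle\to0$.*

*Proof.* Write $U_a=U_{\nu_a}$. Put $W_1=U_1^T$ and $W_a=U_a^TU_a-\alpha_{\nu_a}I$ for $a\ge2$. With $v_0=c_{\nu_1}$ and $v_a=W_av_{a-1}$, we have $e_w=v_l$.

Let $Z$ consist of the seed and all rows outside $U_1,\dots,U_l$. Let $m_t$ be the state after round $t$. Each round reads from at most one $U_a$. Given $Z$, prescribing $m_1,\dots,m_t$ therefore imposes a separate condition on each $U_a$. So these matrices remain conditionally independent, and the conditional law of $U_a$ changes only in rounds that read from it.

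Set $t_0=0$, and let $t_a$ be the first round of $V(\nu_a)$ after $t_{a-1}$. Since $w$ is unreachable, there is a first index $b$ for which no such round exists. Set $t_b=r+1$.

*Coupling.* Talagrand's inequality [15] states that a law with relative entropy $K$ from a Gaussian matrix can be coupled to that matrix with expected squared Frobenius distance at most $2K/d$. For $a\le b$, apply it to the law of $U_a$ given $Z$ and $(m_t)_{t<t_{a-1}}$. The expected relative entropy is a conditional mutual information, so it is at most $rM\ln2$.

We obtain a matrix $\Gamma_a$ that is a function of these conditioning variables, of $U_a$, and of private randomness. It is conditionally Gaussian and satisfies
$$\mathbb E\|U_a-\Gamma_a\|_F^2\le2rM/d=o(d).$$
We take $\Gamma_1=U_1$.

Rounds $t_{a-1},\dots,t_a-1$ do not read from $U_a$. Hence $\Gamma_a$ is independent of the $\sigma$-field $\mathcal H_a$ generated by $Z$, the states $(m_t)_{t<t_a}$, and all the other matrices with their private randomness.

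Define $\tilde W_a$ from $\Gamma_a$ as $W_a$ is defined from $U_a$. Put
$$D_a=W_a-\tilde W_a\quad(a\le b),\qquad D_{b+1}=\hat x^TW_l\cdots W_{b+1}.$$
In probability, each of these has operator norm $O(1)$ and squared Frobenius norm $o(d)$. Both $D_{a+1}$ and $v_{a-1}$ are $\mathcal H_a$-measurable.

*Induction.* We show that $D_av_{a-1}\to0$ for all $a\le b+1$. This holds for $a=1$ because $D_1=0$. For the step, write
$$D_{a+1}v_a=D_{a+1}\tilde W_av_{a-1}+D_{a+1}D_av_{a-1}.$$
The second term vanishes by induction.

For the first term, let $v=v_{a-1}$ and suppose $a\ge2$. The component of $\tilde W_av$ along $v$ tends to zero. Given $\mathcal H_a$ and $\Gamma_av$, the remaining component is centred Gaussian with covariance at most $\|\Gamma_av\|^2I/d$. For $a=1$, the whole vector is centred Gaussian with covariance $\|v_0\|^2I/d$. In both cases the image of the Gaussian part under $D_{a+1}$ has conditional mean square $O(\|D_{a+1}\|_F^2/d)=o(1)$.

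Finally, $D_{b+1}v_b=\langle\hat x,e_w\rangle$. ∎

**Proof of Theorem 1.** The weights $\frac{1-q}q\beta_w^2\alpha_w$ define a random word. Its length is distributed as $N$, and its letters are independent. A letter has class $j$ with probability $q_j/q$, and a uniform residue. Its rounds are those hit by a rate-$\pi_j$ Poisson process on $[0,P]$, cut into $r$ equal intervals. Let $\mathcal E_r(P)$ be the probability that this word is not in $\mathcal R_r$.

As $r\to\infty$, the word is separated with probability tending to one. A separated word is reachable exactly when one can choose increasing points from its successive Poisson processes. Choosing the points greedily gives the waiting times $E_1,\dots,E_N$. Hence $\mathcal E_r(P)\to\mathcal E(P)$, and the total weight of the separated unreachable words has the same limit. Under uniform sampling, the geometric sum is exponential with rate $1-q$.

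(a) We may project $\hat x$ onto a fixed ball that contains $x^\star$ with probability tending to one. Let $\mathcal B$ be a finite nonempty set of separated unreachable words, and put $v=x(\mathcal B)$. By Lemmas 1–3,
$$\|\hat x-x^\star\|^2\ge\frac{\langle x^\star-\hat x,v\rangle^2}{\|v\|^2}\to\sum_{w\in\mathcal B}\beta_w^2\alpha_w .$$
Divide by $\|x^\star\|^2$, and choose first $r$ and then $\mathcal B$ large enough.

(b) In the variables $z_i=-\mu R_iy_i/(n\lambda)$, Algorithm 1 reads
$$z_i^t=\xi_i(z_i^{t-1}+c_i-u_i^Tx^{t-1})\quad(i\in S_t),\qquad x^t=U^Tz^t+\sum_j\alpha_j\xi_jh_j^t .$$
We show by induction that $z_\nu^t=z_\nu(\mathcal R_t)$ and $x^t=x(\mathcal R_t)$.

Let $t_\nu$ be the last round of $V(\nu)$ up to $t$. Types with no such round contribute nothing. The words of $\mathcal R_t$ ending in $\nu$ form the set $\mathcal R_{t_\nu-1}\nu$, so the first identity in (6) gives the claim for $z^t$. By (4),
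$$\sum_{\nu\text{ in class }j}\alpha_\nu x^{t_\nu-1}=\alpha_j\sum_{t'\le t}p_j(1-p_j)^{t-t'}x^{t'-1}=\alpha_jh_j^t.$$
Summing the second identity in (6) over $\nu$ now gives the claim for $x^t$.

Lemmas 1 and 2 yield $\operatorname{err}(x^r)\to\mathcal E_r(P)$. Each of the $r$ rounds is an affine map of $(x,z,h)$ with bounded norm. Rounding to $O(\log d)$ bits per number therefore changes the output by $o(1)$. ∎

### B. Theorem 2

Notation in this part is independent of Part A. The regularizer will reveal one new random vector per round, and further progress will require multiplying that vector through the data. Fresh challenges against bounded memory appear in [10]. The convex set below adapts the wall function of [4].

Put
$$H=\lceil4\ln\kappa\rceil,\quad N=\lfloor k/H\rfloor,\quad \zeta=e^{-2/\sqrt\kappa},\quad\omega=\zeta^H,\quad\delta=\frac{1-\omega}3 .$$
Also put $r=\lceil8P\rceil$ and $L=2r$. The hypotheses ensure that $k$ is large, $\omega\ge\frac12$, $\delta\asymp H/\sqrt\kappa$ and $r\le N/8$.

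Let $O_1,\dots,O_H$ be independent Haar matrices in $SO(N)$, and let $W=O_H\cdots O_1$. Independently, let $v_1,\dots,v_L$ be a uniformly random orthonormal system in $\mathbb R^N$. In $\mathbb R^{2N}$, set $e_{2l-1}=(v_l,0)$ and $e_{2l}=(0,Wv_l)$.

For $1\le t\le L+1$, with $i$ ranging over $1,\dots,2L$, define
$$c_t=\sum_{i<2t}\omega^{i-1}e_i,\qquad\varrho_t=\delta\sum_{i\ge2t}\omega^{i-1},\qquad E_t=\operatorname{span}\{e_i:i<2t\},$$
$$K_t=\{u\perp E_t:\ \|u\|\le1,\ |\langle u,e_i\rangle|\le\delta\ \text{for all }i\},\qquad \mathcal C=\operatorname{conv}\bigcup_t(c_t+\varrho_tK_t).$$

For $x=(x_0,\dots,x_H)$, let $g(x)$ be $\frac\lambda2\|x\|^2$ plus the indicator of $(x_0,x_H)\in\mathcal C$. A proximal call then amounts to a projection onto $\mathcal C$. Choose the squared losses so that the smooth part of $J/\lambda$ is
$$f(x)=\tfrac12\|x\|^2+\frac{\kappa'}4\sum_{j=1}^H\|x_j-O_jx_{j-1}\|^2,\qquad\kappa'=\frac{2\zeta}{(1-\zeta)^2}\le\kappa .$$
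This uses $H$ *layers* of $N$ rows each, all with $\kappa_i=\kappa'$.

**Lemma 4.** *The minimizer is $x_j^\star=\zeta^jO_j\cdots O_1\sum_l\omega^{2l-2}v_l$.*

*Proof.* We have $(x_0^\star,x_H^\star)=c_{L+1}\in\mathcal C$. The gradient of $f$ at $x^\star$ vanishes in the interior blocks. In the two end blocks it equals $-\nu/(1-\zeta)$, where $\nu=(-x_0^\star,\zeta x_H^\star)$.

For $t\le L$ and $u\in K_t$,
$$\langle\nu,c_{L+1}-c_t\rangle=\sum_{l=t}^L\zeta\omega^{4l-2}-\sum_{l=t}^{L-1}\omega^{4l}\ge\frac{\zeta-\omega^2}{1-\omega^4}\,\omega^{4t-2}\ge\frac{\omega^{4t-2}}8,$$
whereas
$$\langle\nu,\varrho_tu\rangle\le\delta^2\Big(\sum_{i\ge2t}\omega^{i-1}\Big)^2\le\frac{\omega^{4t-2}}9 .$$
So $\nu$ is an outer normal of $\mathcal C$ at $c_{L+1}$, which is the optimality condition. ∎

Define $\mathcal C_t$ like $\mathcal C$, but keep only the pieces with index $j\le t$, and only the constraints $|\langle u,e_i\rangle|\le\delta$ with $i<2t$. This set depends only on $e_1,\dots,e_{2t-1}$. Write $z^\perp$ for the component of $z$ orthogonal to $E_t$.

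**Lemma 5.** *If $|\langle z^\perp,e_i\rangle|\le\delta\|z^\perp\|$ for all $i\ge2t$, then $z$ has the same projection onto $\mathcal C$ and onto $\mathcal C_t$.*

*Proof.* By the hypothesis, orthogonal projection onto $E=E_t+\mathbb Rz$ maps $\mathcal C_t$ into $\mathcal C_t\cap\mathcal C$. It also fixes $z$. So the projection $y$ of $z$ onto $\mathcal C_t$ lies in $E\cap\mathcal C$.

Put $\nu=z-y\in E$. We must show that $y$ maximizes $\langle\nu,\cdot\rangle$ over $\mathcal C$. The pieces with $j\le t$ lie in $\mathcal C_t$. For $j>t$ and $u\in K_j$,
$$\langle\nu,c_j+\varrho_ju\rangle\le\langle\nu,c_t\rangle+(\varrho_t-\varrho_j)\|\nu^\perp\|+\varrho_j\|\nu^\perp\|\le\langle\nu,y\rangle .$$
The last step holds because $\mathcal C_t$ contains $c_t$ plus the ball of radius $\varrho_t$ in $E_t^\perp$. ∎

**Proof of Theorem 2.** Split the draws into $r$ rounds of at most $\lceil n/8\rceil$ draws each. By a Chernoff bound, except with probability $rHe^{-N/12}$, every round sees at most $N/2$ rows of every layer. Fix such an index sequence, and fix the seed.

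Consider a simulated run in which round $t$ uses $\mathcal C_t$ in place of $\mathcal C$. We show that, with high probability, all its queries satisfy the hypothesis of Lemma 5. The simulated run then coincides with the real one.

*Future directions.* Queries in round $t$ depend only on the $O_j$ and $v_1,\dots,v_t$. Given these, each later $v_l$ is uniform on a sphere of dimension at least $N/2$. So the probability that some query violates the hypothesis for some $i>2t$ is at most $4QLe^{-\Omega(\delta^2N)}\le1/k$.

*The direction $e_{2t}$.* We use the following concentration inequality [11, Theorem 5.17]. Consider independent Haar matrices in special orthogonal groups of dimensions at least $N'$. A function of them that is $\Lambda$-Lipschitz in the joint Frobenius norm exceeds its mean by $u$ with probability at most $e^{-(N'-2)u^2/(24\Lambda^2)}$. Consequently, if $N'\ge N/4$, the largest deviation among $B$ such functions has $L^p$ norm at most
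$$C\Lambda\sqrt{(p+\ln B)/N}.\tag{7}$$
We take $p=\lceil\ln k\rceil$.

Let $\mathcal F_0$ record the vectors $O_j\cdots O_1v_l$ for $0\le j\le H$ and $l<t$. Let $\mathcal F$ record these vectors and the rows seen in round $t$. Let $\Pi_j$ project onto the span of the recorded vectors at level $j$ and the coordinate vectors indexing the rows seen in layer $j$.

Given $\mathcal F$, the $O_j$ are independent. Each equals its conditional mean $\Pi_jO_j$ plus a Haar isometry between subspaces of dimension at least $N/4$. Thus
$$\bar W:=\mathbb E[W\mid\mathcal F]=\Pi_HO_H\cdots\Pi_1O_1 .$$
Moreover, $v=v_t$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_{t-1}$. It is conditionally independent of the $O_j$ and of the state at the start of the round.

Given $\mathcal F_0$ and $v$, each factor of $\bar W$ multiplies the expected squared norm by at most $(N/2)/(N-r)\le4/7$. Also, $\|\bar Wv\|$ is $\sqrt H$-Lipschitz in the $O_j$. By (7),
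$$\big(\mathbb E\|\bar Wv\|^p\big)^{1/p}\le(4/7)^{H/2}+C\sqrt{Hp/N}.\tag{8}$$

Fix a possible starting state $m\in\{0,1\}^M$. Given $\mathcal F$, the queries of the round are functions of $v$ alone. Let $z_a(m,v)$ be the second block of $z^\perp/\|z^\perp\|$ for the $a$-th query, or zero if $z^\perp=0$. Define
$$\Phi_m=\Big(\mathbb E_v\max_{a\le Q}|\langle z_a(m,v),Wv\rangle|^p\Big)^{1/p}.$$
For fixed $v$, each inner product is $\sqrt H$-Lipschitz in the $O_j$, with conditional mean at most $\|\bar Wv\|$ in absolute value. By (7),
$$\mathbb E[\Phi_m\mid\mathcal F]\le\big(\mathbb E_v\|\bar Wv\|^p\big)^{1/p}+C\sqrt{H(p+\ln Q)/N}.$$

Every matrix $\Delta$ satisfies $(\mathbb E_v\|\Delta v\|^p)^{1/p}\le C\sqrt{p/N}\,\|\Delta\|_F$. Hence $\Phi_m$ is $C\sqrt{pH/N}$-Lipschitz in the $O_j$. Apply (7) to all $2^M$ states and use (8):
$$\big\|\max_m\Phi_m\big\|_{L^p}\le(4/7)^{H/2}+C\sqrt{\frac{H(p+\ln Q)}N}+\frac{C\sqrt{pH(M+p)}}N\le e^{-2}\delta .$$
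The last inequality follows from the hypotheses, for small $c$ and large $\kappa_0$. By Markov's inequality, a violation at $e_{2t}$ has probability at most $e^{-2p}\le k^{-2}$. Summing over rounds, the real and simulated runs agree with probability at least $5/6$.

*The output.* Write $x^\star=x_\le+x_>$, where $x_>$ collects the terms with $l>r$ in Lemma 4. Negating $v_{r+1},\dots,v_L$ preserves their law, negates $x_>$, and leaves the simulated output unchanged. So the simulated run has $\|\hat x-x^\star\|\ge\|x_>\|$ with probability at least $1/2$.

Since $L=2r$,
$$\frac{\|x_>\|^2}{\|x^\star\|^2}=\frac{\omega^{4r}}{1+\omega^{4r}}\ge\tfrac12e^{-8Hr/\sqrt\kappa}.$$
The real run therefore has the claimed error with probability at least $1/3$. Averaging gives a fixed instance. ∎
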